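\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}

\title{\bf\large Optimal Remeasurement in Parametric Modal Regression with Measurement Error: The Minimax Rate for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parametric modal regression with a bounded covariate that can be measured repeatedly, with conditionally independent errors. An expected total of $N\ge n$ measurements is allocated to $n$ subjects in $M$ rounds. When the regression error density has $s\ge3$ bounded derivatives and a nondegenerate mode, the minimax rate for the coefficient is shown to be
\[
n^{-(s-1)/(2s+1)}+N^{-(s-1)/(2s+1+c_M)},\qquad c_M=\frac1{1-2^{-M}},
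\]
with constants that do not depend on $M$. The estimator needs no extrapolation function, and the measurement error may have any unknown distribution with conditional mean zero and bounded eighth moment. The lower bound holds even for known normal errors, under a nondegeneracy condition satisfied by linear and exponential models. For $n=N$, the fully sequential rate requires exactly $\log_2\log N-O(1)$ rounds. For $s=3$, the error-free rate $n^{-2/7}$ is attainable if and only if the average number of measurements per subject is at least of order $n^{c_M/7}$. Above this order, the error-free normal limit is recovered as well.
\end{abstract}

\section{Introduction}

Modal regression describes the most likely value of a response given the covariates, and it remains informative when the response is skewed or heavy tailed. Kernel estimates of a mode go back to Parzen (1962) and Chernoff (1964), and Lee (1989) brought them to regression. Kemp and Santos Silva (2012) and Yao and Li (2014) estimated the coefficient by maximizing a kernel estimate of the residual density at zero. With three derivatives of the error density, the rate is $n^{-2/7}$.

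Much less can be achieved when the covariate is mismeasured. Zhou and Huang (2016) and Li and Huang (2019) corrected the kernel by deconvolution. For normal errors the resulting rates are logarithmic, as is usual in deconvolution (Fan, 1991). A fixed number of replicates can replace knowledge of the error distribution (Delaigle et al., 2008), but an average of normal errors is still normal. Shi, Zhang, Yu and Song (2019) applied the SIMEX method of Cook and Stefanski (1994) to nonlinear modal regression. They obtained a normal limit at the rate $n^{-2/7}$, assuming normal errors with known covariance and an extrapolation function of known parametric form. They also pointed out that this form is rarely known, and that a corrected score is rarely available.

SIMEX multiplies the error variance by $1+\lambda$ with $\lambda\ge0$, and has to guess what happens on $[-1,0)$. An average of $k$ real replicates corresponds to $\lambda=1/k-1$. The missing part of the curve can therefore be observed, at a price. It is natural to pay mainly for the subjects whose residuals appear to be near zero. Finding these subjects takes earlier measurements, however, and a study can recall its subjects only a few times.

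In this paper we determine the price. We find the minimax rate as a joint function of the number of subjects $n$, the measurement budget $N$ and the number of rounds $M$, uniformly in $M$. For $n=N$ and three derivatives, the rates for $M=1,2,3,\ldots,\infty$ are
\[
N^{-2/9},\quad N^{-6/25},\quad N^{-14/57},\quad\ldots,\quad N^{-1/4}.
\]
The exponents do not depend on the dimension of the covariate or on whether the error distribution is known. They are the same for normal errors as for the ordinary smooth errors covered by condition C6 below. The upper bound rests on an exactly unbiased corrected score for a general smooth regression function. The lower bound rests on a moment inequality for the number of measurements that any $M$-round design can give to a subject with a prescribed covariate value.

Allocating a budget between subjects and replicates is an established question in epidemiology; see Rosner et al.\ (2015). The closest mathematical work comes from other fields. In nested simulation, Broadie et al.\ (2011) and Giles and Haji-Ali (2019) concentrate samples near a threshold, and Cr\'epey et al.\ (2024) combine this idea with stochastic approximation. Our screening step adapts their idea. Our extrapolation step is the randomized antithetic multilevel estimator of Blanchet and Glynn (2015), which builds on Rhee and Glynn (2015). Wang et al.\ (2022) compare uniform and fully sequential sampling for the mean, median, trimmed mean and maximum of a latent distribution. Three recent preprints treat related allocation problems for a distribution of means (arXiv:2612.50815), a threshold frequency (arXiv:2612.41514) and convex nested expectations (arXiv:2612.50848). Exponents involving $2^{-M}$ and thresholds of $\log\log N$ rounds are familiar from the regret of batched bandits (Perchet et al., 2016; Gao et al., 2019). To our knowledge, none of these works treats modal regression or gives the rate for a latent functional at every number of rounds.

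Section 2 introduces the model and the estimation procedure. Section 3 states the large sample results, and Section 4 illustrates the rates. The proofs are collected in the Appendix.

A dot denotes differentiation in $\theta$, and $A^{\otimes2}=AA^T$. We write $|\cdot|$ for the Euclidean or operator norm, and $\Pi_A$ for the projection onto a closed convex set $A$. The constants $C,c>0$ may change from line to line, but they never depend on $n,N,M,B$ or the bandwidth. Finally, $c_k=1/(1-2^{-k})$ and $c_\infty=1$, so that
\begin{equation}\label{ck}
c_1=2,\qquad 2/c_{k+1}-1/c_k=1 .
\end{equation}

\section{Parametric EV Modal Regression Using Remeasurement}

The errors-in-variables (EV) model is
\begin{equation}\label{model}
Y=m(X,\theta_0)+\vep,\qquad W_j=X+U_j,\quad j=1,2,\ldots,
\end{equation}
where $X\in\R^p$ is unobserved and $\theta_0\in\Theta\subset\R^q$. The conditional density $g(\cdot|x)$ of $\vep$ given $X=x$ has its mode at zero. There are $n$ independent subjects from (\ref{model}), whose responses are known at the outset.

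In each \emph{round} the statistician chooses a number of new replicates, possibly zero, for every subject, and then observes them all. The choice may depend on the responses, on all earlier rounds and on independent randomization. An \emph{$(N,M)$-design} has at most $M$ rounds, and its expected total number of replicates is at most $N$ under every distribution considered. The case $M=\infty$ covers all sequential designs that terminate almost surely.

Fix an integer $s\ge3$. Let $K$ be an even $C^\infty$ function supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le s-1$. Let $K_h(t)=K(t/h)/h$. For a subject with response $Y$, put
\[
F_l(x;\theta)=\partial_\theta^{\,l}K_h(Y-m(x,\theta)),\qquad l=0,1,2 .
\]
At $x=X$ these are the error-free criterion, score and Hessian. For $0<h\le1/2$ and finite $M$, define
\[
\delta_k=4^{M-k}h^{c_M/c_k},\qquad t_k=2^{M-k}\delta_k,\qquad k=1,\ldots,M,
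\]
so that $\delta_M=h$. The following two steps, applied to one subject, produce estimates $Z_l(\theta)$ of $F_l(X;\theta)$.

\medskip\noindent{\bf Screening:} Draw one uniform variable $\zeta$ on $(0,1)$. In round $k=1,\ldots,M-1$, take $\lceil\delta_k^{-2}\rceil$ new replicates with average $\bar W_k$, and compute
\[
\pi_k=\min\big\{1,\ t_k^2/(Y-m(\bar W_k,\theta))^2\big\}.
\]
If $\zeta>\pi_k$, stop and set $Z_l(\theta)=0$. If the subject passes all these rounds, set $\pi=\min_{k<M}\pi_k$, with $\pi=1$ when $M=1$.

\medskip\noindent{\bf Extrapolation:} Draw $J$ with $P(J=j)=w_j=(1-2^{-3/2})2^{-3j/2}$, $j\ge0$. In round $M$, take $r_J=2^J\lceil h^{-2}\rceil$ new replicates. Let $\bar W$ be their average. If $J\ge1$, let $\bar W'$ and $\bar W''$ be the averages of the two halves. Set $Z_l(\theta)=\Delta_J/(\pi w_J)$, where
\[
\Delta_0=F_l(\bar W;\theta),\qquad \Delta_j=F_l(\bar W;\theta)-\tfrac12\big\{F_l(\bar W';\theta)+F_l(\bar W'';\theta)\big\},\quad j\ge1 .
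\]

To motivate the schedule, note that a fraction of about $\delta_k$ of the subjects passes round $k$. Round $k+1$ then costs about $\delta_k/\delta_{k+1}^2$ per subject, and (\ref{ck}) makes these costs comparable. The powers of $2$ and $4$ keep their sum under control as $M$ grows.

The measurements requested in round 1 do not depend on $\theta$. Round 1 can therefore supply a preliminary estimate before any subject is screened out. In the next two steps, $\kappa$ is the constant in conditions C2 and C3 below.

\medskip\noindent{\bf Preliminary estimation:} Put $h_0=h^{(2s-3)/(2s-2)}$ and $n_0=\lceil h_0^{-(2s+1)}\rceil$. Measure $6n_0$ subjects by the one-round rule with bandwidth $h_0$, and split them into three equal groups. Within a group, use $n_0$ subjects to maximize the average of $Z_0(\theta)$ over a fixed finite grid in $\Theta$, and call the maximizer $\vartheta_1$. Use the other $n_0$ subjects, one at each step, in the Robbins--Monro recursion
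\[
\vartheta_{i+1}=\Pi_{A}\Big(\vartheta_i+\frac{2Z_{1,i}(\vartheta_i)}{\kappa^2(i+1)}\Big),\qquad A=\{\theta\in\Theta:|\theta-\vartheta_1|\le\rho\}.
\]
Let $\tilde\theta$ be the projection onto $\Theta$ of the coordinatewise median of the three final iterates. The grid and $\rho$ depend only on the model class and are specified in the Appendix.

\medskip\noindent{\bf Final estimation:} Take $n_1$ further subjects. On each, run $B$ independent copies of the screening and extrapolation steps in parallel, with $\theta=\tilde\theta$, bandwidth $h$ and
\[
M'=\min\big\{M,\ \lceil\log_2(1+\log(1/h))\rceil\big\}
\]
rounds. Let $\hat G$ and $\hat H$ be the averages of all the values of $Z_1(\tilde\theta)$ and $Z_2(\tilde\theta)$. Set $\hat\theta=\Pi_\Theta(\tilde\theta-\hat H^{-1}\hat G)$ if $\hat H\preceq-\kappa^2I$, and $\hat\theta=\tilde\theta$ otherwise.

\section{Asymptotic Results of the Remeasurement Estimator}

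We use the following conditions, in which $L$ and $\kappa$ are positive constants.

\begin{itemize}
\item[]{\bf C1.} $\Theta$ is compact and convex, with nonempty interior. The function $m(x,\theta)$ has bounded continuous derivatives of orders $0$ to $4$, for $x\in\R^p$ and $\theta$ in a neighborhood of $\Theta$.
\item[]{\bf C2.} $X\in[-1,1]^p$, $E\dot m(X,\theta_0)^{\otimes2}\succeq\kappa I$, and $E\{m(X,\theta)-m(X,\theta_0)\}^2\ge\kappa|\theta-\theta_0|^2$ for all $\theta\in\Theta$.
\item[]{\bf C3.} For every $x$ in the support of $X$, the derivatives of $g(\cdot|x)$ of orders $0$ to $s$ are continuous and bounded by $L$, and $g(0|x)-g(u|x)\ge\kappa\min(u^2,1)$ for all $u$.
\item[]{\bf C4.} Given $(X,Y)$, the $U_j$ are independent and identically distributed, with $E(U_j|X,Y)=0$ and $E(|U_j|^8|X,Y)\le L$.
\end{itemize}

Since $X$ is bounded, a smooth function such as $\theta^Tx$ can be multiplied by a cutoff in $x$ to satisfy C1 without changing the model. No smoothness in $x$ is required of $g$, and $X$ need not have a density. The distribution of $U_j$ may depend on both $X$ and $Y$. Let $\cP$ be the class of distributions satisfying C2--C4 with $\theta_0\in\Theta$.

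Our first theorem shows that the corrected score is exact, and that its second moment has the error-free order.

\begin{thm}\label{t1}
Assume C1. For all $P\in\cP$, $\theta\in\Theta$, $h\le1/2$, finite $M$ and $l=0,1,2$,
\[
E\{Z_l(\theta)|X,Y\}=F_l(X;\theta),\qquad E|Z_l(\theta)|^2\le Ch^{-2l-1}.
\]
The expected number of replicates used is at most $C(h^{-c_M}+M)$.
\end{thm}

Denote
\[
r(n,N,M)=n^{-(s-1)/(2s+1)}+N^{-(s-1)/(2s+1+c_M)} .
\]

\begin{thm}\label{t2}
Assume C1. There are $C$ and $n_*$ such that, for all $N\ge n\ge n_*$ and $1\le M\le\infty$, the procedure of Section 2 can be tuned to be an $(N,M)$-design with
\[
\sup_{P\in\cP}E|\hat\theta-\theta_0|^2\le C\,r(n,N,M)^2 .
\]
\end{thm}

For the converse, the regression function must depend on the covariate, and the measurement error must be regular.

\begin{itemize}
\item[]{\bf C5.} There are an interior point $\theta^*$ of $\Theta$ and a cube $\mathcal C\subset[-1,1]^p$ on which $\partial m(x,\theta^*)/\partial x_1$ does not vanish. The map $\theta\mapsto m(\cdot,\theta)\in L^2(\mathcal C)$ is injective on $\Theta$, and its derivative at $\theta^*$ is injective.
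\item[]{\bf C6.} The $U_j$ are independent of $(X,Y)$ and have a positive density $e^{\ell}$ with mean zero and finite eighth moment. The derivative $\partial^2\ell/\partial u_1^2$ is continuous and bounded, and $\mathcal I=E\{\partial\ell(U)/\partial u_1\}^2<\infty$.
\end{itemize}

Condition C6 holds for $N_p(0,\Sigma_u)$ with $\Sigma_u$ positive definite. It also holds for independent logistic coordinates, and for independent coordinates with the ordinary smooth density $(1+|u|)e^{-|u|}/4$.

\begin{thm}\label{t3}
Assume C1 and C5, and fix an error distribution satisfying C6, known to the statistician. Let $L$ be sufficiently large and $\kappa$ sufficiently small. There are $c>0$ and $n_*$ with the following property. For all $N\ge n\ge n_*$, $1\le M\le\infty$, every unit vector $v$, every $(N,M)$-design and every estimator $\check\theta$, some $P\in\cP$ with this error distribution satisfies
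\[
P\big\{|v^T(\check\theta-\theta_0)|\ge c\,r(n,N,M)\big\}\ge c .
\]
\end{thm}

Thus the rate is optimal for each coordinate of $\theta_0$, and knowing the error distribution does not improve it.

\begin{cor}
Under the conditions of Theorem \ref{t3}, the minimax root mean squared error over $\cP$ and all $(N,M)$-designs is of order $r(n,N,M)$, uniformly in $N\ge n\ge n_*$ and $M$. In particular, along any sequence with $n\to\infty$:
\begin{itemize}
\item[(i)] the error-free rate $n^{-(s-1)/(2s+1)}$ is attainable if and only if $N/n\ge c\,n^{c_M/(2s+1)}$ for some $c>0$;
\item[(ii)] when $n=N$, the fully sequential rate $N^{-(s-1)/(2s+2)}$ is attainable if and only if $M\ge\log_2\log N-O(1)$.
\end{itemize}
\end{cor}

Part (i) compares the two terms of $r$. Part (ii) follows because the logarithm of $N^{-(s-1)/(2s+1+c_M)}/N^{-(s-1)/(2s+2)}$ is of exact order $2^{-M}\log N$.

A study with one measurement per subject is an $(n,1)$-design. For $s=3$ and normal errors, Theorem \ref{t3} shows that no estimator based on such a study converges at the rate $n^{-2/7}$ uniformly over $\cP$. The known extrapolation function in Shi et al.\ (2019) is therefore a substantive restriction.

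The last theorem gives a normal limit of the kind they sought, without that restriction. Put
\[
H=E\{g''(0|X)\dot m(X,\theta_0)^{\otimes2}\},\qquad V=E\{g(0|X)\dot m(X,\theta_0)^{\otimes2}\}.
\]

\begin{thm}\label{t4}
Assume C1, and fix $P\in\cP$ with $\theta_0$ in the interior of $\Theta$. Let $h=n^{-1/(2s+1)}$, and suppose that $Nh^{c_M}/n\to\infty$, where $M$ may depend on $n$. Then the procedure can be tuned to be an $(N,M)$-design for which
\begin{equation}\label{oracle}
\hat\theta-\theta_0=H^{-1}\frac1n\sum_{i=1}^nK_h'(\vep_i)\dot m(X_i,\theta_0)+o_p\big((nh^3)^{-1/2}\big),
\end{equation}
and
\[
\sqrt{nh^3}\,(\hat\theta-\theta_0)\Longrightarrow N\Big(0,\ \int K'(t)^2dt\;H^{-1}VH^{-1}\Big).
\]
\end{thm}

The leading term in (\ref{oracle}) is the usual linear term of the kernel estimator computed from the true covariates. The measurement error has no first order effect. The matrix $\hat H$ estimates $H$ consistently. Applying the same two steps to $K_h(Y-m(x,\tilde\theta))\dot m(x,\tilde\theta)^{\otimes2}$ estimates $V$ consistently, because this function satisfies the bounds (\ref{Fb}) below with $l=0$.

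\section{Numerical Illustration}

Condition C5 holds for the linear model when $\theta^*$ has a nonzero slope in $x_1$. It also holds for $m(x,\theta)=\theta_1e^{\theta_2x}$, the function in the simulations of Shi et al.\ (2019), when $\theta_1>0$ on $\Theta$ and $\theta_2^*\ne0$. Table 1 evaluates Corollary 1 at $s=3$, the smoothness they assume. Its entries are exact exponents; we report no simulations.

\begin{table}[h]\centering
\begin{tabular}{|l|ccccc|}\hline\hline
Rounds $M$ & 1 & 2 & 3 & 4 & $\infty$\\ \hline
$c_M$ & $2$ & $4/3$ & $8/7$ & $16/15$ & $1$\\
Minimax rate when $n=N$ & $N^{-2/9}$ & $N^{-6/25}$ & $N^{-14/57}$ & $N^{-30/121}$ & $N^{-1/4}$\\
$N/n$ needed for $n^{-2/7}$ & $n^{2/7}$ & $n^{4/21}$ & $n^{8/49}$ & $n^{16/105}$ & $n^{1/7}$\\ \hline\hline
\end{tabular}
\caption{Optimal rates and replicate counts for $s=3$.}
\end{table}

A single recall closes $64\%$ of the gap between the exponents $2/9$ and $1/4$. In the two-round design that attains $n^{-2/7}$, each subject in the final sample first receives on the order of $n^{4/21}$ measurements. A fraction of order $n^{-2/21}$ is then recalled, and each recalled subject receives on the order of $n^{2/7}$ more.

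These results concern orders of magnitude, and the constants have not been optimized. The tuning uses $s$, $L$ and $\kappa$, and the budget is controlled in expectation. Adaptation to unknown $s$ is not addressed.

\section{Appendix}

\begin{proof}[The proof of Theorem \ref{t1}]
Write $E^*$ for expectation given $(X,Y)$, and put $D=|Y-m(X,\theta)|$ and $F(x)=F_l(x;\theta)$. We attach a separate block of replicates to every round, whether or not the subject reaches it. Then $\pi_k$, $\pi$ and $\Delta_J$ are always defined, and
\[
Z_l=\Omega\,\Delta_J/w_J,\qquad \Omega=1\{\zeta\le\pi\}/\pi .
\]
The factors $\Omega$ and $\Delta_J/w_J$ are independent given $(X,Y)$. By C1,
\begin{equation}\label{Fb}
|F|\le Ch^{-l-1},\qquad |\partial_x^2F|\le Ch^{-l-3},\qquad F(x)=0\ \text{ if }|Y-m(x,\theta)|>h .
\end{equation}
By C4 and the Marcinkiewicz--Zygmund inequality, an average $\bar U$ of $r$ errors satisfies $E^*|\bar U|^a\le Cr^{-a/2}$ for $0\le a\le8$.

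\emph{Extrapolation.} Fix the level $j$. Let $V_j$ be the largest distance from $X$ to one of the averages appearing in $\Delta_j$. Then $E^*(V_j/h)^a\le C2^{-ja/2}$ for $a\le8$. For $j\ge1$ the linear Taylor terms cancel, since $\bar W=(\bar W'+\bar W'')/2$. Hence $|\Delta_j|\le Ch^{-l-1}(V_j/h)^2$ for $j\ge1$, while $|\Delta_0|\le Ch^{-l-1}$.

If $\Delta_j\ne0$, then $F$ is nonzero at one of the averages, so $D\le h+CV_j$. Therefore $1\{\Delta_j\ne0\}\le C(1+V_j/h)^4(1+D/h)^{-4}$, and
\[
E^*|\Delta_j|^2\le Ch^{-2l-2}\,4^{-j}(1+D/h)^{-4},\qquad j\ge0 .
\]
Let $\mu_j$ be the $E^*$-mean of $F$ at an average of $r_j$ replicates. Then $E^*\Delta_0=\mu_0$ and $E^*\Delta_j=\mu_j-\mu_{j-1}$. Also $\mu_j\to F(X)$, since $F$ is bounded and continuous. As $\sum_jE^*|\Delta_j|<\infty$ and $\sum_j4^{-j}/w_j<\infty$, we obtain
\begin{equation}\label{ext}
E^*(\Delta_J/w_J)=F(X),\qquad E^*|\Delta_J/w_J|^2\le Ch^{-2l-2}(1+D/h)^{-4}.
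\end{equation}

\emph{Screening.} Averaging over $\zeta$ gives $E^*\Omega=1$ and $E^*\Omega^2=E^*(1/\pi)$. Put $\bar U_k=\bar W_k-X$. Since $t_k\ge h$ and $m$ is Lipschitz,
\[
1/\pi\le1+2D^2/h^2+C\sum_{k<M}|\bar U_k|^2/t_k^2 .
\]
The sum has $E^*$-mean at most $C\sum_{k<M}4^{-(M-k)}\le C$. Thus $E^*\Omega^2\le C(1+D/h)^2$. Together with (\ref{ext}), this proves unbiasedness and gives
\[
E^*|Z_l|^2\le Ch^{-2l-2}(1+D/h)^{-2}.
\]
By C3, $D$ has a density bounded by $2L$. Integration gives $E|Z_l|^2\le Ch^{-2l-1}$.

\emph{Cost.} Either $|Y-m(\bar W_k,\theta)|\ge D/2$, or $C|\bar U_k|\ge D/2$. Chebyshev's inequality and $\delta_k\le t_k$ give $E^*\pi_k\le C\min(1,t_k^2/D^2)$. Hence the subject enters round $k+1$ with probability at most $E\pi_k\le Ct_k$. Given entry, the expected size of round $k+1$ is at most $1+C\delta_{k+1}^{-2}$; for the last round this uses $\sum_jw_jr_j\le Ch^{-2}$. By (\ref{ck}),
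\[
\delta_1^{-2}\le h^{-c_M},\qquad t_k\delta_{k+1}^{-2}=16\cdot2^{-(M-k)}h^{-c_M}.
\]
Summing over the rounds completes the proof.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t2}]
\emph{The population criterion.} Put
\[
Q(\theta)=Eg\big(m(X,\theta)-m(X,\theta_0)|X\big),\qquad Q_h(\theta)=EK_h(Y-m(X,\theta)).
\]
The function $Q_h$ is obtained from $Q$ by replacing $g(\cdot|x)$ with $K_h*g(\cdot|x)$. By C1, C3 and the moment conditions on $K$, the first three derivatives of $Q$ are bounded uniformly over $\cP$, and
\begin{equation}\label{bias}
\sup_\theta|\nabla^lQ_h(\theta)-\nabla^lQ(\theta)|\le Ch^{s-l},\qquad l=0,1,2 .
\end{equation}
Condition C3 gives $g'(0|x)=0$ and $g''(0|x)\le-2\kappa$. Hence $\nabla Q(\theta_0)=0$ and $\nabla^2Q(\theta_0)=H\preceq-2\kappa^2I$. By Taylor expansion there is $\rho>0$ such that
\begin{equation}\label{mono}
(\theta-\theta_0)^T\nabla Q(\theta)\le-\kappa^2|\theta-\theta_0|^2\quad\text{for }\theta\in\Theta,\ |\theta-\theta_0|\le2\rho .
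\end{equation}
Since $m$ is bounded, C2 and C3 also give $Q(\theta_0)-Q(\theta)\ge\kappa_1|\theta-\theta_0|^2$ on $\Theta$, for some $\kappa_1>0$. Both $\rho$ and $\kappa_1$ can be chosen uniformly over $\cP$.

\emph{The preliminary estimate.} As $Q$ is uniformly Lipschitz, we can fix a finite grid that, for every $P\in\cP$, contains a point with $Q\ge Q(\theta_0)-\kappa_1\rho^2/2$. If all the grid averages are within $\kappa_1\rho^2/5$ of $Q$, then $|\vartheta_1-\theta_0|\le\rho$. By Theorem \ref{t1}, (\ref{bias}) and Markov's inequality, this fails with probability at most
\[
C\{h_0^{2s}+(n_0h_0)^{-1}\}\le Ch_0^{2s}.
\]

Condition on $\vartheta_1$, with $|\vartheta_1-\theta_0|\le\rho$. Then $\theta_0\in A$, and (\ref{mono}) holds on $A$. With (\ref{bias}), this gives
\[
2(\theta-\theta_0)^T\nabla Q_{h_0}(\theta)\le-\kappa^2|\theta-\theta_0|^2+Ch_0^{2s-2},\qquad\theta\in A .
\]
Put $d_i=E|\vartheta_i-\theta_0|^2$. Projection onto $A$ does not increase the distance to $\theta_0$, so Theorem \ref{t1} yields
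\[
d_{i+1}\le\frac{i-1}{i+1}\,d_i+\frac{Ch_0^{2s-2}}{i+1}+\frac{Ch_0^{-3}}{(i+1)^2}.
\]
Multiplying by $i(i+1)$ and summing gives $d_{n_0+1}\le C\{h_0^{2s-2}+(n_0h_0^3)^{-1}\}$. Since $\Theta$ is bounded, each of the three final iterates has unconditional mean squared error at most $C\eta^2$, where $\eta^2=h_0^{2s-2}=h^{2s-3}$.

Put $e=\tilde\theta-\theta_0$. If $|e|>t$, at least two of the three independent iterates are farther than $t/\sqrt q$ from $\theta_0$. Thus $P(|e|>t)\le C(\eta/t)^4$, and, using $s\ge3$,
\begin{equation}\label{pilot}
E|e|^2\le Ch^{2s-3},\qquad E|e|^4\le CE|e|^3\le C\eta^3\le Ch^{2s-2}.
\end{equation}
The number of subjects used is $6n_0=O(h^{-2s})$. Their expected number of replicates is
\begin{equation}\label{pcost}
O(h_0^{-(2s+3)})=O\big(h^{-(2s+2)+5/(2s-2)}\big)=o(h^{-(2s+2)}).
\end{equation}

\emph{The final estimate.} Put $\omega^2=h^{2s-2}+(n_1h^3)^{-1}$. The $n_1$ subjects are independent of $\tilde\theta$. By Theorem \ref{t1} and (\ref{bias}), for any $B\ge1$,
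\begin{equation}\label{GH}
E\big(|\hat G-\nabla Q(\tilde\theta)|^2\,\big|\,\tilde\theta\big)\le C\omega^2,\qquad E\big(|\hat H-H|^2\,\big|\,\tilde\theta\big)\le C(\omega^2h^{-2}+|e|^2).
\end{equation}
When $\hat H\preceq-\kappa^2I$,
\begin{equation}\label{newton}
\tilde\theta-\hat H^{-1}\hat G-\theta_0=-\hat H^{-1}\big\{\hat G-He-(\hat H-H)e\big\},
\end{equation}
and $|\nabla Q(\tilde\theta)-He|\le C|e|^2$. Otherwise $|\hat H-H|\ge\kappa^2$, so that $|\hat\theta-\theta_0|=|e|\le\kappa^{-2}|\hat H-H||e|$. In both cases,
\[
|\hat\theta-\theta_0|\le C\big\{|\hat G-\nabla Q(\tilde\theta)|+|e|^2+|\hat H-H||e|\big\}.
\]
By (\ref{pilot}) and (\ref{GH}),
\[
E|\hat\theta-\theta_0|^2\le C\big(\omega^2+\omega^2h^{-2}E|e|^2+E|e|^4\big)\le C\omega^2 .
\]

\emph{Tuning.} We have $M'\le C/h$. If $M'<M$, then $c_{M'}-1\le1/\log(1/h)$. Hence one copy of the rule costs at most
\begin{equation}\label{cost}
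C(h^{-c_{M'}}+M')\le Ch^{-c_M}.
\end{equation}
Take
\begin{equation}\label{h}
h=\max\big\{n^{-1/(2s+1)},\ N^{-1/(2s+1+c_M)}\big\},
\end{equation}
$B=1$ and $n_1=\lfloor\epsilon h^{-(2s+1)}\rfloor$, with $\epsilon$ a small constant. Then $h\le n^{-1/(2s+3)}$, $n\ge h^{-(2s+1)}$ and $N\ge h^{-(2s+1+c_M)}\ge h^{-(2s+2)}$. For large $n$ we have $6n_0+n_1\le n$, and (\ref{pcost}) and (\ref{cost}) bound the expected total cost by $N$. Finally, $\omega\le Ch^{s-1}\le Cr(n,N,M)$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t3}]
Let $h$ be as in (\ref{h}), so that $h^{s-1}\ge r(n,N,M)/2$. We construct two members of $\cP$ whose coefficients differ by $h^{s-1}v$, and bound the divergence between the resulting experiments.

\emph{Step 1: the two distributions.} Let $X$ have independent coordinates on $\mathcal C$. The first coordinate has density $f(x)\propto(x-a_1)^2(b_1-x)^2$ on the corresponding edge $[a_1,b_1]$, and the others are uniform. By C5 and compactness, C2 holds for small $\kappa$ and all $\theta_0$ near $\theta^*$. Condition C4 holds for large $L$.

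Under $P_0$, let $\theta_0=\theta^*$, and let $\vep$ be independent of $X$ with the standard normal density $\phi$. Let $\psi$ be an odd $C^\infty$ function supported on $[-1,1]$, with $\psi'(0)=1$. Put
\[
\theta^\dagger=\theta^*+h^{s-1}v,\qquad u(x)=m(x,\theta^\dagger)-m(x,\theta^*),\qquad a(x)=-h^{-(s-1)}\phi'(u(x)).
\]
The function $a$ and its gradient are bounded uniformly in $h$. Under $P_1$, let $\theta_0=\theta^\dagger$ and
\[
g(t|x)=\phi(t+u(x))+a(x)h^s\psi(t/h).
\]
For small $h$ this is a density with $g'(0|x)=0$, and its first $s$ derivatives are uniformly bounded. Both $g-\phi$ and $g''-\phi''$ tend to zero uniformly. Hence C3 holds, by concavity near zero and by uniform convergence away from zero. Thus $P_0,P_1\in\cP$.

The likelihood ratio of $(X,Y)$ is $1+\xi$, where
\[
\xi=\frac{a(X)h^s\psi(\{Y-m(X,\theta^\dagger)\}/h)}{\phi(Y-m(X,\theta^*))},\qquad |\xi|\le Ch^s1_I,\qquad I=\{|Y-m(X,\theta^\dagger)|\le h\}.
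\]
From now on all expectations are under $P_0$. Note that $P(I|X)\le Ch$.

\emph{Step 2: reduction to one subject.} Reveal to the statistician the last $p-1$ coordinates $X_i'$ of every covariate. Fix a subject and drop its index. We write $x$ for a value of its first coordinate, and suppress $X'$ in $m$ and $a$. Let $\tau$ be its total number of replicates, and put $\nu=1+\tau$.

Let $\cG$ be generated by $(Y,X')$, the design's randomization, and all variables of all other subjects, including their unused replicates. Then $\tau$ is a stopping time for the filtration $\cG\vee\sigma(W_1,\ldots,W_j)$, $j\ge0$. Let $\cF$ be the $\sigma$-field at time $\tau$. Define
\[
\Lambda_j(x)=\prod_{t\le j}e^{\ell(W_t-(x,X'))},\qquad S_j(x)=\partial_x\log\Lambda_j(x).
\]
The conditional density of the first coordinate given $\cG$ is $f_0(x)\propto f(x)\phi(Y-m(x,\theta^*))$. Given $\cF$, it is proportional to $f_0(x)\Lambda_\tau(x)$. Let $E_x$ denote expectation given $\cG$ and the value $x$. Under $E_x$, the process $S_j(x)$ is a random walk with centered increments of variance $\mathcal I$.

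Put $R=E(\xi|\cF)$, and let $R_i$ be this variable for subject $i$. Given the randomization, the density of the observed data has two factors. One is the indicator that the data are consistent with the design. The other is the product of the subjects' marginal likelihoods. The likelihood ratio of the whole experiment is therefore $\prod_i(1+R_i)$. We have $ER_i=0$, and $|R_i|\le1/2$ for small $h$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the Kullback--Leibler divergence from the $P_0$-experiment to the $P_1$-experiment satisfies
\begin{equation}\label{KL}
\mathrm{KL}\le\sum_{i=1}^nER_i^2 .
\end{equation}

\emph{Step 3: only well measured subjects in $I$ are informative.} By Jensen's inequality,
\begin{equation}\label{R1}
R^2\le Ch^{2s}P(I|\cF),\qquad ER^2\le Ch^{2s+1}.
\end{equation}
For a second bound, let $\Psi$ be the antiderivative of $\psi$ supported on $[-1,1]$. Put $m^\dagger=m(\cdot,\theta^\dagger)$. By C5, $|\partial_xm^\dagger|\ge c$ on $\mathcal C$ for small $h$. As $f$ vanishes at both endpoints, integration by parts gives
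\[
R=\frac{h^{s+1}\int\Psi(\{Y-m^\dagger(x)\}/h)\,\partial_x\{fa\Lambda_\tau/\partial_xm^\dagger\}\,dx}{\int f(x)\phi(Y-m(x,\theta^*))\Lambda_\tau(x)\,dx}.
\]
On $I$ the factor $\phi(Y-m(x,\theta^*))$ is bounded below. With $\varrho=1+|f'/f|$, and with $\varrho$ and $S_\tau$ evaluated at the true first coordinate,
\begin{equation}\label{R2}
R^2\le Ch^{2s+2}E\{1_I(\varrho^2+S_\tau^2)|\cF\}.
\end{equation}
Use (\ref{R2}) on the event $\{\tau\le j_h\}$, where $j_h=\lfloor h^{-2}\rfloor$, and (\ref{R1}) on its complement. Both events belong to $\cF$. We have $E(1_I\varrho^2)\le ChE\varrho^2\le Ch$. Wald's second identity, applied under $E_x$, gives $E(1_IS^2_{\tau\wedge j_h})=\mathcal I\,E\{1_I(\tau\wedge j_h)\}$. Consequently
\begin{equation}\label{R3}
ER^2\le Ch^{2s}\big[h^3+E\{1_I\min(1,h^2\nu)\}\big].
\end{equation}

\emph{Step 4: the effect of having only $M$ rounds.} The event $I$ forces $|Y|\le1+\sup|m|$, so we restrict attention to such $Y$. Put $T=E(\nu|\cG)$.

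\begin{lem}\label{key}
For every design with at most $M<\infty$ rounds and every $x\in(a_1,b_1)$,
\[
f_0(x)\,E_x\nu^{c_M/2}\le CT,
\]
where $C$ depends on neither $M$ nor the design.
\end{lem}

To prove the lemma, let $\tau_k$ be the subject's number of replicates after round $k$, with $\tau_0=0$, and put $\nu_k=1+\tau_k$. Each $\tau_k$ is a stopping time. Let $\cF_k$ be the corresponding $\sigma$-field, and let $f_k$ be the conditional density of the first coordinate given $\cF_k$. The restriction to rounds means that \emph{$\nu_k$ is $\cF_{k-1}$-measurable}. Put
\[
D_k(x)=\nu_k^{1/2}+|S_{\tau_k}(x)|\ge1 .
\]

First we claim that
\begin{equation}\label{post}
f_k(x)\le C_1D_k(x).
\end{equation}
Let $x_z$ be the point at distance $z$ from $x$ in the direction of the midpoint of $[a_1,b_1]$, and put $z_0=(b_1-a_1)/4$. For $0\le z\le z_0$ we have $f(x_z)\ge9f(x)/16$. Since $Y$ is bounded, this gives $f_0(x_z)\ge cf_0(x)$. By C6,
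\[
\Lambda_{\tau_k}(x_z)/\Lambda_{\tau_k}(x)\ge\exp\{-z|S_{\tau_k}(x)|-C\tau_kz^2\},
\]
which is bounded below for $z\le z_0/D_k(x)$. Integrating over these $z$ gives $\int f_0\Lambda_{\tau_k}\ge cf_0(x)\Lambda_{\tau_k}(x)/D_k(x)$. This is (\ref{post}).

Next, for $1\le b\le2$,
\begin{equation}\label{mom}
E_xD_k(x)^b\le C_2E_x\nu_k^{b/2},
\end{equation}
with $C_2\ge1$ independent of $b$ and $k$. Indeed, under $E_x$ the process
\[
S_j^2(1+j)^{b/2-1}-\mathcal I\sum_{t=1}^j(1+t)^{b/2-1}
\]
is a supermartingale started at zero. Optional stopping and Fatou's lemma give $E_x(S_{\tau_k}^2\nu_k^{b/2-1})\le2\mathcal I\,E_x\nu_k^{b/2}$. Now (\ref{mom}) follows from $|S|^b\le\nu^{b/2}+S^2\nu^{b/2-1}$.

For nonnegative $\cF_{k-1}$-measurable $G$, Bayes' formula reads $f_0(x)E_xG=E\{Gf_{k-1}(x)|\cG\}$. Take $G=\nu_k/D_{k-1}(x)$ and apply (\ref{post}). Then
\begin{equation}\label{bayes}
f_0(x)E_x\{\nu_k/D_{k-1}(x)\}\le C_1E(\nu_k|\cG)\le C_1T .
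\end{equation}
Put $A_k=f_0(x)E_x\nu_k^{c_k/2}$. Since $D_0=1$ and $c_1=2$, (\ref{bayes}) gives $A_1\le C_1T$. For $k\ge2$, write
\[
\nu_k^{c_k/2}=(\nu_k/D_{k-1})^{c_k/2}D_{k-1}^{c_k/2}.
\]
By (\ref{ck}), $c_k/(2-c_k)=c_{k-1}$. H\"older's inequality, (\ref{bayes}) and (\ref{mom}) therefore give
\[
A_k\le(C_1T)^{c_k/2}\big\{f_0(x)E_xD_{k-1}^{c_{k-1}}\big\}^{1-c_k/2}\le(C_1T)^{c_k/2}(C_2A_{k-1})^{1-c_k/2}.
\]
If $A_{k-1}\le C_1C_2T$, the right side is at most $C_1C_2^{2-c_k}T\le C_1C_2T$, because $c_k\ge1$. Induction gives $A_M\le C_1C_2T$, and the lemma is proved.

\emph{Step 5: conclusion.} Given $(Y,X')$, the event $I$ confines $x$ to an interval of length at most $Ch$. Also $\min(1,h^2\nu)\le(h^2\nu)^{c_M/2}$, since $c_M\le2$. Integrating Lemma \ref{key} over this interval gives, for finite $M$,
\[
E\{1_I\min(1,h^2\nu)\}\le Ch^{1+c_M}E\nu .
\]
For $M=\infty$ the same inequality is immediate, as $c_\infty=1$. By (\ref{R3}), $ER^2\le Ch^{2s+1+c_M}E\nu$. The sum of $E\nu$ over the subjects is at most $n+N\le2N$. Thus (\ref{KL}), (\ref{R1}) and (\ref{h}) give
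\[
\mathrm{KL}\le C\min\{nh^{2s+1},\ Nh^{2s+1+c_M}\}\le C .
\]
The two error probabilities of any test between the experiments sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that selects whichever of $v^T\theta^*$ and $v^T\theta^\dagger$ is nearer to $v^T\check\theta$. Under one of $P_0$ and $P_1$, we have $|v^T(\check\theta-\theta_0)|\ge h^{s-1}/2$ with probability at least $e^{-C}/4$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t4}]
Take $n_1=n-6n_0$ and $B=\lfloor\epsilon Nh^{c_M}/n\rfloor$, with $\epsilon$ a small constant. Then $n_1/n\to1$ and $B\to\infty$. By (\ref{pcost}) and (\ref{cost}), the expected cost is at most $N$ for large $n$. Here $\omega$ is of order $h^{s-1}=(nh^3)^{-1/2}$, and $|e|=O_p(h^{s-3/2})$ by (\ref{pilot}).

Let $G_n(\theta)$ be the average of the error-free scores $F_1(X_i;\theta)$ over the $n_1$ subjects. Given $\tilde\theta$ and all $(X_i,Y_i)$, the $n_1B$ corrected scores are independent, and their average has mean $G_n(\tilde\theta)$. Theorem \ref{t1} gives
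\[
\hat G-G_n(\tilde\theta)=O_p(\omega B^{-1/2})=o_p(\omega).
\]
Given $\tilde\theta$, the difference $G_n(\tilde\theta)-G_n(\theta_0)$ has mean $He+O(h^{s-2}|e|+|e|^2)$, by (\ref{bias}). Its variance is $O(|e|^2/(nh^5))$, since $E|F_2(X;\theta)|^2\le Ch^{-5}$ for all $\theta$. As $s\ge3$, it follows that
\[
\hat G-He=G_n(\theta_0)+o_p(\omega).
\]
By (\ref{GH}), $\hat H\to H$ in probability and $(\hat H-H)e=o_p(\omega)$. Also $G_n(\theta_0)=O_p(\omega)$. With probability tending to one, the Newton step is taken and the projection is inactive. Hence (\ref{newton}) gives
\[
\hat\theta-\theta_0=-H^{-1}G_n(\theta_0)+o_p(\omega).
\]
Now $F_1(X;\theta_0)=-K_h'(\vep)\dot m(X,\theta_0)$. Including the $6n_0=o(n)$ preliminary subjects in the average changes it by $o_p(\omega)$. This proves (\ref{oracle}).

The mean of $F_1(X;\theta_0)$ is
\[
E\Big\{\dot m(X,\theta_0)\int K(t)g'(ht|X)dt\Big\}.
\]
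Expand $g'(\cdot|X)$ to order $s-1$ at zero. The constant term is zero, and the other polynomial terms integrate to zero against $K$. Since $g^{(s)}(\cdot|X)$ is continuous and bounded, dominated convergence shows that the mean is $o(h^{s-1})$. Moreover,
\[
h^3EF_1(X;\theta_0)^{\otimes2}=E\Big\{\dot m(X,\theta_0)^{\otimes2}\int K'(t)^2g(ht|X)dt\Big\}\longrightarrow V\int K'(t)^2dt .
\]
The normalized summands $(h^3/n)^{1/2}F_1(X_i;\theta_0)$ are bounded by $C(nh)^{-1/2}\to0$. The Lindeberg central limit theorem completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blanchet, J.H., Glynn, P.W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc.\ Winter Simulation Conference}, 3656--3667.

Broadie, M., Du, Y., Moallemi, C.C. (2011). Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57, 1172--1194.

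Chernoff, H. (1964). Estimation of the mode. \emph{Ann.\ Inst.\ Statist.\ Math.} 16, 31--41.

Cook, J.R., Stefanski, L.A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J.\ Amer.\ Statist.\ Assoc.} 89, 1314--1328.

Cr\'epey, S., Frikha, N., Louzi, A., Spence, J. (2024). Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

Delaigle, A., Hall, P., Meister, A. (2008). On deconvolution with repeated measurements. \emph{Ann.\ Statist.} 36, 665--685.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann.\ Statist.} 19, 1257--1272.

Gao, Z., Han, Y., Ren, Z., Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{Adv.\ Neural Inf.\ Process.\ Syst.} 32.

Giles, M.B., Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J.\ Uncertain.\ Quantif.} 7, 497--525.

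Kemp, G.C.R., Santos Silva, J.M.C. (2012). Regression towards the mode. \emph{J.\ Econometrics} 170, 92--101.

Lee, M.-J. (1989). Mode regression. \emph{J.\ Econometrics} 42, 337--349.

Li, X., Huang, X. (2019). Linear mode regression with covariate measurement error. \emph{Canad.\ J.\ Statist.} 47, 262--280.

Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann.\ Math.\ Statist.} 33, 1065--1076.

Perchet, V., Rigollet, P., Chassang, S., Snowberg, E. (2016). Batched bandit problems. \emph{Ann.\ Statist.} 44, 660--681.

Rhee, C.-H., Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.} 63, 1026--1043.

Rosner, B., Hendrickson, S., Willett, W. (2015). Optimal allocation of resources in a biomarker setting. \emph{Stat.\ Med.} 34, 297--306.

Shi, J., Zhang, Y., Yu, P., Song, W. (2019). SIMEX estimation in parametric modal regression with measurement error. arXiv:1909.12331.

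Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, Y., Baharav, T.Z., Han, Y., Jiao, J., Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

Yao, W., Li, L. (2014). A new regression model: modal linear regression. \emph{Scand.\ J.\ Stat.} 41, 656--671.

Zhou, H., Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. \emph{Electron.\ J.\ Stat.} 10, 3579--3620.

\emph{Adaptive sampling and minimax inference for quantum link fidelity across sessions}. Preprint, arXiv:2612.41514.

\emph{Replication counts for estimating a distribution of means}. Preprint, arXiv:2612.50815.

\emph{Where curvature matters in adaptive estimation of nested expectations}. Preprint, arXiv:2612.50848.
\par}

\end{document}
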